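# The Cost of Determinism in Reinforcement Learning with a Greedy Policy Chooser

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative policy iteration turns an $\varepsilon$-greedy policy chooser into a policy with loss $O(CH^2\varepsilon)$, where $H=1/(1-\gamma)$ and $C$ measures how well the restart distribution covers an optimal policy. That policy is stochastic. We determine, up to constant factors, what it costs to require a *deterministic* stationary policy. We consider algorithms that call the chooser as a black box with the given restart distribution, and whose own number of samples does not grow with the state space. For $\gamma\ge 1/2$, and $\varepsilon$ small enough that the bounds are below a constant, we show that: (1) the best worst-case expected loss is $\Theta(CH^3\varepsilon)$, and (2) the smallest expected optimal policy advantage that can be guaranteed rises from $\Theta(\varepsilon)$ to $\Theta(H^2\varepsilon)$. The lower bounds hold for any number of calls to the chooser. The upper bounds come from an annealing procedure that makes any policy deterministic at an expected cost of $O(BH^2\varepsilon)$, where $B$ measures how well the restart distribution covers the *start* distribution. Hence, if the chooser stays accurate when the start distribution is mixed into the restarts, a deterministic policy attains the original loss bound up to a constant. We also give matching bounds for policies that may randomize with a small probability.

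## 1 Introduction

Every finite Markov decision process has an optimal policy that is deterministic and stationary. Such policies are easy to test and to audit, and it is common to train with noise and then switch the noise off [7]. The guarantees of Kakade and Langford [5], however, are for a stochastic policy. Their algorithm, conservative policy iteration (CPI), mixes the outputs of an approximate *greedy policy chooser*, and it needs a *restart distribution* that covers only the states visited by an optimal policy.

We ask how much of this result survives when the mixture is forbidden. The obstacle is that a deterministic policy repeats its action whenever it returns to a state. An action that wastes one timestep for a stochastic policy can therefore waste the whole horizon for a deterministic one. We construct a chooser that meets its accuracy requirement while revealing nothing about which actions are of this kind. Against it, every algorithm with a sample size independent of the state space loses one more factor of the horizon in performance, and two more in policy advantage.

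We then show that nothing worse can happen. This takes some care, since the usual ways of rounding a policy can fail even when the chooser's error is exponentially small. Our algorithm, *annealed policy iteration*, lowers the noise gradually and uses a hash of the state to decide where to change the preferred action. To our knowledge, it is the first reduction to a greedy policy chooser that returns a deterministic stationary policy under the coverage assumption of [5]. After reviewing what goes wrong with simpler methods, we state the bounds and then give the algorithm and the hard example.

## 2 Preliminaries

We use the setting of [5]. An MDP has finite state and action sets, a start distribution $D$, rewards $\mathcal R(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. The **horizon** is $H=1/(1-\gamma)$. Policies are stationary unless we say otherwise, and $\pi_s$ is the action distribution of $\pi$ at $s$. Values are normalized:

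$$V_\pi(s)=(1-\gamma)E\Big[\sum_{t\ge0}\gamma^t\mathcal R(s_t,a_t)\,\Big|\,\pi,s_0=s\Big].$$

Likewise $Q_\pi(s,a)=(1-\gamma)\mathcal R(s,a)+\gamma E[V_\pi(s')\mid s,a]$, and the **advantage** is $A_\pi(s,a)=Q_\pi(s,a)-V_\pi(s)$. Functions of an action are extended linearly to action distributions, and $\delta_a$ is the point mass at $a$. We write $M_\pi(s)=\max_aA_\pi(s,a)\in[0,1]$.

For a state distribution $\nu$, let $\eta_\nu(\pi)=E_{s\sim\nu}[V_\pi(s)]$ and $d_{\pi,\nu}(s)=(1-\gamma)\sum_t\gamma^t\Pr(s_t=s;\pi,\nu)$. The **loss** of $\pi$ is $\eta_D(\pi^*)-\eta_D(\pi)$, where $\pi^*$ is optimal. Lemma 6.1 of [5] states that

$$\eta_\nu(\tilde\pi)-\eta_\nu(\pi)=H\sum_s d_{\tilde\pi,\nu}(s)A_\pi(s,\tilde\pi_s).\tag{2.1}$$

Let TV denote total variation distance. Since $|A_\pi(s,u)|\le \mathrm{TV}(u,\pi_s)$, it follows that

$$|\eta_\nu(\tilde\pi)-\eta_\nu(\pi)|\le H\max_s\mathrm{TV}(\tilde\pi_s,\pi_s).\tag{2.2}$$

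The **optimal policy advantage** is $\mathrm{OPT}(\mathbb A_{\pi,\nu})=\sum_sd_{\pi,\nu}(s)M_\pi(s)$.

**Definition 2.1.** An **$\varepsilon$-greedy policy chooser** for the restart distribution $\mu$ maps each policy $\pi$ to a policy $\pi'=G(\pi,\mu)$ such that

$$\sum_s d_{\pi,\mu}(s)\big(M_\pi(s)-A_\pi(s,\pi'_s)\big)\le\varepsilon.$$

We assume $0<\varepsilon\le1$. Two **mismatch coefficients** will appear (with $0/0=0$):

$$C=\Big\|\frac{d_{\pi^*,D}}{\mu}\Big\|_\infty,\qquad B=\Big\|\frac D\mu\Big\|_\infty.$$

Since $d_{\pi^*,D}\ge(1-\gamma)D$, we have $1\le B\le CH$. By theorem 4.4 and corollary 4.5 of [5], with probability at least $1-\delta$, CPI makes $O(1/\varepsilon^2)$ calls and returns a policy $\sigma$ with

$$\mathrm{OPT}(\mathbb A_{\sigma,\mu})<2\varepsilon,\qquad \eta_D(\pi^*)-\eta_D(\sigma)\le2CH^2\varepsilon.\tag{2.3}$$

Its sample size does not depend on the number of states. Our lower bounds apply to all algorithms with this property, in the following generous sense.

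**Definition 2.2.** A randomized algorithm is **$n$-local** if it inspects at most $n$ states, chosen adaptively. Inspecting a state reveals the rewards and transition probabilities of all its actions. The algorithm knows $D,\mu,\gamma,\varepsilon$ and the family from which the MDP is drawn. It may call $G(\cdot,\mu)$ any finite number of times, on any policies, and read the answers in full.

An algorithm that simulates at most $n$ transitions, by restarts or with a generative model, is $n$-local. Samples used inside the chooser are neither counted nor seen.

**Definition 2.3.** For $\rho\in[0,\frac12]$, a policy is **$\rho$-deterministic** if at every state some action has probability at least $1-\rho$.

Thus $\rho=0$ means deterministic, while with two actions $\rho=\frac12$ is no restriction. For $\theta\in[0,1]$ we write

$$\lambda_\theta=\max\{\theta,\,1-\gamma\},\qquad\text{and we abbreviate }\lambda=\lambda_\rho.$$

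For deterministic policies, $1/\lambda=H$.

## 3 The Problems with Current Methods

We would like to answer three questions:

(1) What loss can a deterministic policy be guaranteed to achieve?

(2) How small can its optimal policy advantage be made?

(3) How much performance must be given up to make a given policy deterministic?

### 3.1 Existing Guarantees

Scherrer [9] compares the main algorithms that use an approximate greedy step. Approximate policy iteration returns a deterministic stationary policy, but its bounds require coverage of the states reached by *all* policies. CPI needs only $C$ and is stochastic. Policy search by dynamic programming [2, 9] needs only $C$ and is non-stationary. Later work improves the sample and iteration complexity of CPI [1, 11] and still returns mixtures. Montenegro et al. [7] bound the cost of switching off small additive noise in continuous action spaces, under Lipschitz assumptions that we do not make.

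Three known separations are close to ours. Singh, Jaakkola and Jordan [12] showed that when different states look alike, a stochastic policy can escape loops that trap every deterministic one. Our examples use this mechanism, although our states are fully observed. Russo [8] showed that with aggregated states, approximate policy and value iteration can lose a factor of $H$ more than a policy gradient method. Scherrer and Lesner [10] showed that non-stationary policies save a factor of $H$ in the $l_\infty$ bounds for these two algorithms. The last two results concern particular algorithms, and so leave our three questions open.

### 3.2 Voting

The most direct way to round a mixture is to take its most likely action. More generally, call an algorithm a **voting method** if every policy that it queries or returns has the form $\pi_s=F(\pi'_{1,s},\dots,\pi'_{k,s})$. Here $\pi'_1,\dots,\pi'_k$ are the answers received so far, and $F$ is any rule that does not depend on $s$. This includes approximate policy iteration, CPI, and the most likely action of CPI with a fixed rule for ties, each started from a state-independent policy.

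*Example 1.* Let $H=L+1$ for an integer $L$. The actions are $0$ and $1$. State $(a,i)$, for $1\le i\le L$, records that action $a$ has been played $i$ times in a row. Playing $1-a$ leads to $(1-a,1)$. Playing $a$ leads to $(a,i+1)$, where $(a,L+1)$ denotes an absorbing *dead* state. The reward is $0$ in the dead state and $1$ elsewhere. Let $D=\mu$ be uniform on $(0,1)$ and $(1,1)$. Alternating the actions is optimal, so $B=C=1$.

**Proposition 3.1.** *Example 1 has an $\varepsilon$-greedy chooser, with $\varepsilon=4H2^{-H}$, against which every deterministic policy returned by a voting method has loss at least $1/4$.*

### 3.3 Sampling Once per State

Another approach is to draw one action from $\sigma_s$ at each state and keep it. If no decision is ever faced twice, this preserves the expected value. In general, it replaces a random walk by a random walk in a random environment, and the two can drift in opposite directions (Solomon [13]). The next example is built on that phenomenon.

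*Example 2.* Let $H=25L+1$. There is an absorbing *safe* state, an absorbing *dead* state, and $2n$ copies of a chain. Each copy has an entrance and sites $0,\dots,L-1$, and site $L$ is the dead state. The reward is $0$ in the dead state and $1$ elsewhere. At an entrance, one action leads to the safe state and the other to site $0$. At site $i$, the actions are:

- *crawl*: move to $i+1$ with probability $1/10$, and otherwise stay;
- *wander*: move to $i+1$ with probability $2/5$, and otherwise move to $\max\{i-1,0\}$.

At each state, the two actions are labeled in an independent, uniformly random order. Let $D$ be uniform on the entrances and $\mu=\frac12D+\frac12\delta_{\rm safe}$, so that $B,C\le2$.

**Proposition 3.2.** *In example 2, let $\varepsilon=2H(5/6)^L$ and let $\sigma$ be the uniform policy. Its loss and its optimal policy advantage are at most $\varepsilon$, so the chooser may answer $G(\sigma,\mu)=\sigma$, at which point CPI stops. Every $n$-local algorithm that then returns a deterministic policy without further calls has expected loss at least $1/16$.*

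Both propositions are proved in the appendix. They show that a rounding method with cost $\mathrm{poly}(H,B,C)\cdot\varepsilon$ must keep calling the chooser, and must be able to treat two states differently even when the chooser never has.

## 4 Approximately Optimal Deterministic Policies

### 4.1 The Lower Bound

**Theorem 4.1.** *Let $\gamma\ge\frac12$, $\rho\in[0,\frac12]$, $B\ge1$, $0<\varepsilon\le 2\lambda/(BH)$ and $n\ge1$. There is a finite family of two-action MDPs, with common $D$ and $\mu$ satisfying $\|D/\mu\|_\infty=B$, and a single map $G$ that is an $\varepsilon$-greedy chooser for $\mu$ in every member, such that:*

*i) On a uniformly random member, every $n$-local algorithm that returns a $\rho$-deterministic policy $\pi$ has*

$$E[\eta_D(\pi^*)-\eta_D(\pi)]\ge\frac{BH\varepsilon}{48\lambda},\qquad E[\mathrm{OPT}(\mathbb A_{\pi,\mu})]\ge\frac{\varepsilon}{96\lambda^2}.$$

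*ii) In every member, the uniform policy has loss at most $BH\varepsilon/4$.*

*iii) If $B\ge H$, then $C=B/H$. If $B=1$, then $G$ is $\varepsilon$-greedy for every restart distribution, and (i) holds even if the algorithm chooses the restart distribution of each call.*

The proof is in section 6.

### 4.2 Matching Upper Bounds

The algorithms in the next two theorems work with any number of actions, and access the MDP only through an $\varepsilon$-greedy chooser for $\mu$. Expectations are over the algorithm's own randomness, which is fixed before the returned policy is run.

**Theorem 4.2.** *Given any policy $\sigma$ and any $\rho\in[0,\frac12]$, annealed policy iteration makes $O(H/(\lambda\varepsilon))$ calls and returns a $\rho$-deterministic policy $\pi$ such that, for every state distribution $\nu$,*

$$E[\eta_\nu(\pi)]\ge\eta_\nu(\sigma)-20\,\Big\|\frac\nu\mu\Big\|_\infty\frac{H\varepsilon}{\lambda}.$$

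**Theorem 4.3.** *For any $\rho\in[0,\frac12]$, the same update at a fixed noise level makes $O(1/\varepsilon^2)$ calls and returns a $\rho$-deterministic policy $\pi$ with $E[\mathrm{OPT}(\mathbb A_{\pi,\mu})]\le13\varepsilon/\lambda^2$.*

The algorithms are specified in section 5, and the proofs are completed in the appendix.

### 4.3 Answering the Three Questions

**Corollary 4.4.** *CPI followed by annealed policy iteration returns a $\rho$-deterministic policy with expected loss at most $23\,CH^2\varepsilon/\lambda$. Conversely, let $\gamma\ge\frac12$, $C\ge1$ and $\varepsilon\le2\lambda/(CH^2)$. Every $n$-local algorithm that returns a $\rho$-deterministic policy has expected loss at least $CH^2\varepsilon/(48\lambda)$ for some MDP with mismatch $C$ and some $\varepsilon$-greedy chooser for $\mu$.*

*Proof.* Run CPI with $\delta=\varepsilon$. By (2.3) and theorem 4.2, the expected loss is at most

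$$\varepsilon+2CH^2\varepsilon+20BH\varepsilon/\lambda,\tag{4.1}$$

and $B\le CH$. For the converse, use theorem 4.1 with $B=CH$. $\square$

Within the parameter ranges above, the answers to questions 1 and 2 are as follows.

| Returned policy | Loss | Optimal policy advantage |
|---|---|---|
| stochastic | $\Theta(CH^2\varepsilon)$ | $\Theta(\varepsilon)$ |
| $\rho$-deterministic, $1/H\le\rho\le1/2$ | $\Theta(CH^2\varepsilon/\rho)$ | $\Theta(\varepsilon/\rho^2)$ |
| deterministic | $\Theta(CH^3\varepsilon)$ | $\Theta(H^2\varepsilon)$ |

For question 3, take $\sigma$ to be the uniform policy in theorem 4.1. When $\lambda\le1/24$, parts (i) and (ii) show that every $n$-local algorithm falls at least $BH\varepsilon/(96\lambda)$ below $\eta_D(\sigma)$ in expectation. So theorem 4.2 is tight in that range, and the cost of full determinism is $\Theta(BH^2\varepsilon)$.

This cost depends on $B$ and not on $C$, which has a useful consequence.

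**Corollary 4.5.** *Suppose the chooser is $\varepsilon$-greedy for $\frac12(\mu+D)$. Then $O(1/\varepsilon^2+H^2/\varepsilon)$ calls suffice to find a deterministic policy with expected loss at most $45\,CH^2\varepsilon$, where $C$ is the mismatch of $\mu$.*

*Proof.* For $\frac12(\mu+D)$, the two mismatch coefficients are at most $2C$ and $2$. Apply (4.1) with $\lambda=1/H$, stopping CPI if it exceeds its bound on the number of calls. $\square$

## 5 Annealed Policy Iteration

We maintain a preferred action $f(s)$ at each state, a policy $\sigma$, and a noise level $\theta$ shared by all states. The current policy is

$$\pi_s=(1-\theta)\,\delta_{f(s)}+\theta\,\sigma_s.$$

An **annealing step** with step size $\beta>0$ and cooling $r$ is:

(1) Obtain $\pi'=G(\pi,\mu)$ and set $\theta^+=\theta-r$.

(2) At each state $s$, with probability $p=\dfrac{\beta\lambda_\theta}{4(1-\theta)}$, **jump**: draw $a\sim\sigma_s$, and set $f^+(s)=a$ and $\sigma^+_s=\frac12(\sigma_s+\pi_s)$.

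(3) At the states that do not jump, **track**: set $f^+(s)=f(s)$ and $\sigma_s^+=(1-\frac\beta{\theta^+})\sigma_s+\frac\beta{\theta^+}\pi'_s$.

The step is **admissible** if

$$2\beta\le\theta\le1-\beta\qquad\text{and}\qquad0\le r\le\beta\lambda_\theta^2/8.$$

In that case $p\le\frac14$ and $\theta^+\ge\frac{15}{16}\theta>\beta$, so the step is well defined.

The random choices in (2) need only be pairwise independent across states, so they can be made by hashing [3]. Number the states by distinct integers. After receiving $\pi'$, draw $\xi,\xi'$ independently and uniformly from $[0,1)$, and let the fractional part of $\xi+s\xi'$ determine the choices at $s$. These numbers are uniform and pairwise independent. The policy is stored as the list of answers and seeds, and is evaluated at a state by replaying the updates at that state alone.

The **annealed policy iteration** algorithm is:

(1) Set $\beta=\varepsilon/(52H)$ and $\theta=1-\beta$. Let $\sigma$ be the input policy and let $f$ be arbitrary.

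(2) While $\theta>\max\{\rho,2\beta\}$, take an annealing step with $r=\beta\lambda_\theta^2/8$.

(3) Return the current policy if $\theta\le\rho$, and otherwise return $f$.

Roughly, each part of a step pays for another. Cooling is harmful where $f$ is a poor action, and at those states jumping is helpful. Jumping is harmful where $\sigma$ is poor, and at those states tracking is helpful. Only the error of the chooser remains unpaid.

To make this precise, we first compute the effect of changing one state. Fix $\pi$ and $\nu$. Let $\tau_s$ be the first time $t\ge0$ with $s_t=s$, and let $\tau_s^+$ be the first such time $t\ge1$. With $\gamma^\infty=0$, define

$$h(s)=E[\gamma^{\tau_s}\mid\pi,s_0\sim\nu],\qquad \ell(s,a)=1-E[\gamma^{\tau_s^+}\mid\pi,s_0=s,a_0=a].$$

Note that $1-\gamma\le\ell(s,a)\le1$. Write $\pi[s\leftarrow u]$ for the policy that uses $u$ at $s$ and agrees with $\pi$ elsewhere. The next lemma is a form of the standard rank-one formula (compare [4]).

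**Lemma 5.1.** *We have $h(s)/\ell(s,\pi_s)=Hd_{\pi,\nu}(s)$, and for every action distribution $u$,*

$$\eta_\nu(\pi[s\leftarrow u])-\eta_\nu(\pi)=Hd_{\pi,\nu}(s)\,\frac{\ell(s,\pi_s)}{\ell(s,u)}\,A_\pi(s,u).$$

*Proof.* Neither $h(s)$ nor $\ell(s,a)$ depends on $\pi_s$. Under $\pi[s\leftarrow u]$, the expected discounted number of visits to $s$ is therefore $h(s)\sum_{j\ge0}(1-\ell(s,u))^j=h(s)/\ell(s,u)$. Taking $u=\pi_s$ gives the first claim. The second follows from (2.1), in which only the term for $s$ is nonzero. $\square$

Changes at different states nearly add. This holds even for large changes, provided that they are rare.

**Lemma 5.2.** *Let $\tilde\pi$ be a random policy such that the $\tilde\pi_s$ are pairwise independent and $E[\mathrm{TV}(\tilde\pi_s,\pi_s)]\le\alpha$ for every $s$. Then*

$$E[\eta_\nu(\tilde\pi)]-\eta_\nu(\pi)\ge\sum_sE\big[\eta_\nu(\pi[s\leftarrow\tilde\pi_s])-\eta_\nu(\pi)\big]-2H^2\alpha^2.$$

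The proof is in the appendix. We can now bound the effect of a step.

**Lemma 5.3.** *For an admissible step from $\pi$ to $\pi^+$ and any state distribution $\nu$,*

$$E[\eta_\nu(\pi^+)]-\eta_\nu(\pi)\ge H\Big(\frac{\beta\lambda_\theta^2}8-r\Big)\mathrm{OPT}(\mathbb A_{\pi,\nu})-H\beta\Big\|\frac\nu\mu\Big\|_\infty\varepsilon-12H^2\beta^2.$$

*Proof.* Fix a state and drop it from the notation. All advantages are those of $\pi$, and $\ell$ alone means $\ell(\pi)$. Put $w=1-\theta$ and $w^+=w+r$, so that $w^+\le\frac98w$. Define the nonnegative quantities

$$y=M-A(f),\qquad z_a=M-A(a),\qquad z=E_{a\sim\sigma}[z_a],\qquad e=M-A(\pi').$$

Since $A(\pi)=0$,

$$M=wy+\theta z\qquad\text{and}\qquad A(\sigma)=w(y-z).\tag{5.1}$$

In view of lemma 5.1, we bound the mean of $\Gamma(\pi^+)$, where $\Gamma(u)=A(u)\,\ell/\ell(u)$.

*Tracking.* The new action distribution is $u=\pi+r(\delta_f-\sigma)+\beta(\pi'-\sigma)$, so

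$$A(u)=r(z-y)+\beta(z-e).$$

Since $\mathrm{TV}(u,\pi)\le\frac98\beta$, both $|A(u)|$ and $|\ell(u)-\ell|$ are at most $2\beta$. As $\ell(u)\ge1/H$, we get $\Gamma(u)\ge A(u)-4H\beta^2$. Using $p\le\frac14$,

$$(1-p)\Gamma(u)\ge-ry+\tfrac34\beta z-\beta e-4H\beta^2.\tag{5.2}$$

*Jumping.* After a jump to $a$, the new action distribution is $v_a=w^+\delta_a+\frac12\theta^+(\sigma+\pi)$. By (5.1),

$$A(v_a)=w\big(w^++\tfrac12\theta^+\big)y+\big(w^+\theta-\tfrac12w\theta^+\big)z-w^+z_a\ \ge\ \tfrac12wy-w^+z_a.$$

We need two bounds on the ratio $\ell/\ell(v_a)$. First, $\ell(v_a)\ge\frac12\theta^+\ell\ge\frac{15}{32}\theta\ell$, and also $\ell(v_a)\ge(1-\gamma)\ell$. Hence

$$w^+\frac{\ell}{\ell(v_a)}\le\frac98\cdot\frac{32}{15}\cdot\frac w{\lambda_\theta}\le\frac{5w}{2\lambda_\theta}.$$

Second, $\theta\ell(\sigma)\le\ell$ and $(1-\gamma)\ell(\sigma)\le1-\gamma\le\ell$, so $\ell(\sigma)\le\ell/\lambda_\theta$. The mean $E_{a\sim\sigma}[\ell(v_a)]$ is a convex combination of $\ell(\sigma)$ and $\ell$, so it too is at most $\ell/\lambda_\theta$. By Jensen's inequality, $E_{a\sim\sigma}[\ell/\ell(v_a)]\ge\lambda_\theta$. Combining these bounds,

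$$p\,E_{a\sim\sigma}[\Gamma(v_a)]\ge p\Big(\frac{w\lambda_\theta}2y-\frac{5w}{2\lambda_\theta}z\Big)=\frac{\beta\lambda_\theta^2}8y-\frac58\beta z.\tag{5.3}$$

*Summing.* In the sum of (5.2) and (5.3), the coefficient of $y$ is $\beta\lambda_\theta^2/8-r\ge0$. The coefficient of $z$ is $\beta/8$, which is at least as large. Since $y+z\ge M$,

$$E[\Gamma(\pi^+)]\ge\Big(\frac{\beta\lambda_\theta^2}8-r\Big)M-\beta e-4H\beta^2.$$

Multiply by $Hd_{\pi,\nu}(s)$ and sum over $s$. Because $e\ge0$ and $d_{\pi,\nu}\le\|\nu/\mu\|_\infty d_{\pi,\mu}$, definition 2.1 gives $\sum_sd_{\pi,\nu}(s)e(s)\le\|\nu/\mu\|_\infty\varepsilon$.

Finally, $\mathrm{TV}(v_a,\pi)\le w^++\frac12w\le2w$. The expected total variation change at each state is thus at most $\frac98\beta+2pw\le2\beta$. Lemma 5.2 with $\alpha=2\beta$ contributes the remaining $8H^2\beta^2$. $\square$

## 6 How Good Can a Deterministic Policy Be?

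We now prove theorem 4.1. The chooser is the following **contrarian** rule: *at each state, return the action that the queried policy takes less often*, with ties broken toward action $0$. This rule never looks at the MDP. It is nevertheless accurate on our family. A policy that mostly takes the wrong action is told the right one, and a policy that mostly takes the right action loses little by taking the wrong one once.

*Proof of theorem 4.1.* Let $\Delta=BH\varepsilon/(4\lambda)$, so that $\Delta\le\frac12\le\gamma$.

*The family.* There is a set $X$ of $2n$ states with reward $0$, an absorbing *goal* with reward $\Delta/\gamma$, and an absorbing *sink* with reward $0$. A member of the family is given by $b\in\{0,1\}^X$. At $x\in X$, action $b_x$ leads to the goal. The other action stays at $x$ with probability $(1-\lambda)/\gamma\le1$, and otherwise leads to the sink. (For $\rho=0$, it always stays.) Let $D$ be uniform on $X$ and let

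$$\mu=\tfrac1BD+\big(1-\tfrac1B\big)\delta_{\rm goal}.$$

Then $\|D/\mu\|_\infty=B$, and the optimal value of every $x\in X$ is $\Delta$.

Suppose $\pi$ takes action $b_x$ at $x$ with probability $q$, and put $\ell=q+(1-q)\lambda$. The two state-action values at $x$ are $\Delta$ and $(1-\lambda)V_\pi(x)$. Solving for $V_\pi(x)$ gives $V_\pi(x)=q\Delta/\ell$, and hence

$$Q_\pi(x,b_x)-Q_\pi(x,1-b_x)=\frac{\lambda\Delta}\ell,\qquad M_\pi(x)=\Delta-V_\pi(x)=\frac{(1-q)\lambda\Delta}\ell.\tag{6.1}$$

No other state leads to $x$, and the discounted probability of staying at $x$ is $1-\ell$. So

$$d_{\pi,\mu}(x)=\frac{\mu(x)}{H\ell}.\tag{6.2}$$

*The chooser is accurate.* Actions do not matter in the absorbing states. At $x$, the contrarian rule errs only if $q\ge\frac12$, and then $\ell\ge\frac12$. By (6.1) and (6.2), its total error on any policy is at most

$$\sum_{x\in X}\frac{4\lambda\Delta\,\mu(x)}H=B\varepsilon\,\mu(X)=\varepsilon.\tag{6.3}$$

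*Part (i).* Draw $b$ uniformly. The chooser is the same map for every $b$, and inspecting a state reveals at most that state's bit. Condition on the algorithm's randomness and on everything it observes. The output $\pi$ is then fixed, and at least $n$ of the bits are still uniformly distributed.

Call $x$ *bad* if $q\le\rho$. Since $\pi$ is $\rho$-deterministic, each uninspected $x$ is bad with probability at least $\frac12$. The expected fraction of bad states in $X$ is therefore at least $\frac14$. At a bad state, $q\le\min\{\lambda,\frac12\}$, so

$$\Delta-V_\pi(x)=M_\pi(x)\ge\frac{\lambda/2}{\lambda+\lambda/2}\Delta=\frac\Delta3,\qquad d_{\pi,\mu}(x)\ge\frac{\mu(x)}{2H\lambda}.$$

The expected loss is thus at least $\Delta/12=BH\varepsilon/(48\lambda)$, and

$$E[\mathrm{OPT}(\mathbb A_{\pi,\mu})]\ge\frac1{4B}\cdot\frac1{2H\lambda}\cdot\frac\Delta3=\frac\varepsilon{96\lambda^2}.$$

*Part (ii).* With $q=\frac12$, equation (6.1) gives a loss of $\lambda\Delta/(1+\lambda)\le BH\varepsilon/4$.

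*Part (iii).* We have $d_{\pi^*,D}=(1-\gamma)D+\gamma\delta_{\rm goal}$. Its ratio to $\mu$ is $B/H$ on $X$. When $B\ge H$, the ratio at the goal is $\gamma/(1-1/B)\le1$, so $C=B/H$. When $B=1$, the calculation in (6.3) bounds the error under any restart distribution $\mu'$ by $\varepsilon\mu'(X)\le\varepsilon$. The answers still do not depend on $b$, so the proof of (i) is unchanged. $\square$

The three factors of $H$ in $CH^3\varepsilon$ have separate sources. The optimal policy leaves $X$ at once, so $\mu$ can cover it while giving $X$ a mass of only $1/(CH)$. A policy that usually leaves $X$ spends only about a $1/H$ fraction of its time there. For such a policy, the looping action has a disadvantage of only about $\Delta/H$, although keeping that action loses all of $\Delta$. The first two factors already appear in (2.3). The third is the cost of determinism.

## 7 Discussion

We have determined how the loss and policy advantage guarantees of CPI change when randomization is limited. We close with three remarks on the scope of these results.

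### 7.1 The Restart Distribution

Kakade and Langford [5, section 7.2] suggest mixing $D$ into $\mu$, so that updates have a chance to improve $\eta_D$. This changes their bound on the final loss only slightly. For deterministic policies, corollaries 4.4 and 4.5 show that it can save a whole factor of $H$. No choice of restart distributions repairs the optimal policy advantage, which remains of order $H^2\varepsilon$ by theorem 4.1(iii).

### 7.2 What about a Clock?

The lower bound needs the policy to be stationary as well as deterministic. Suppose CPI returns a mixture of deterministic policies. Draw in advance, independently for each timestep, the component to be used at that time. The result is a deterministic non-stationary policy with the same expected value. An agent can therefore avoid the extra factor with either a source of randomness or a clock. The lower bound also does not cover agents that learn or simulate while they are being run.

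### 7.3 The Greedy Policy Chooser

We have treated the chooser as a black box. Our upper bounds require it to be accurate on the hashed policies that we query. Definition 2.1 grants this, but it is an additional demand on any particular function approximator. In the other direction, a regression algorithm reports the sizes of the advantages as well as a greedy action, and theorem 4.1 does not apply to algorithms that use those sizes. We do not know whether they reduce the cost of determinism. Finally, annealing need not improve the policy at every step, and we do not claim that its number of calls is optimal.

## 8 Appendix: Proofs

The idea behind lemma 5.2 is that the single-state effects add exactly unless one trajectory meets changes at two *different* states. The coupling extends the one used for theorem 4.1 of [5]. Updating a random subset of states was studied for exact policy iteration in [6].

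*Proof of lemma 5.2.* First fix $\tilde\pi$ and let $t_s=\mathrm{TV}(\tilde\pi_s,\pi_s)$. Write

$$\pi_s=(1-t_s)c_s+t_su_s,\qquad\tilde\pi_s=(1-t_s)c_s+t_s\tilde u_s,$$

where the distributions $c_s,u_s,\tilde u_s$ are determined by $\pi_s$ and $\tilde\pi_s$. Let $S$ be the state set. For $U\subseteq S$, *run $U$* follows $\tilde\pi$ on $U$ and $\pi$ elsewhere.

We couple all the runs. They share a start state $s_0\sim\nu$ and an independent final time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$. Independently for each time and state $s$, raise a *flag* with probability $t_s$, draw one action from each of $c_s,u_s,\tilde u_s$, and draw a next state for every action. Without a flag, every run at $s$ uses the action from $c_s$. With a flag, run $U$ uses the action from $\tilde u_s$ if $s\in U$, and the action from $u_s$ otherwise.

Let $Y_U\in[0,1]$ be the reward of run $U$ at time $T$. Its mean is the value $\eta_\nu$ of the corresponding policy, so it suffices to bound the mean of $|Z|$, where

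$$Z=(Y_S-Y_\emptyset)-\sum_s(Y_{\{s\}}-Y_\emptyset).$$

All runs agree until the first flag is met. If none is met by time $T$, then $Z=0$. Otherwise let $x$ be the state of the first flag, and write

$$Z=(Y_S-Y_{\{x\}})-\sum_{s\ne x}(Y_{\{s\}}-Y_\emptyset).$$

The first term vanishes unless run $\{x\}$ later meets a flag at a state other than $x$. The term for $s$ vanishes unless run $\emptyset$ later meets a flag at $s$. So $|Z|$ is at most the number of later flags met away from $x$ by these two runs, counted separately and up to time $T$.

Given the time and state of the first flag, let $m_x(s)$ be the expected number of later visits to $s$, summed over the two runs. Since $T$ is memoryless, this does not depend on the time, and $\sum_sm_x(s)=2\gamma H\le 2H$. One run takes an action from $u_x$ and then follows $\pi$. The other takes an action from $\tilde u_x$ and then follows $\pi[x\leftarrow\tilde\pi_x]$. Hence $m_x$ depends on $\tilde\pi$ only through $\tilde\pi_x$.

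Each visit to $s$ meets a flag with probability $t_s$. In particular, the first flag is at $x$ with probability at most $Hd_{\pi,\nu}(x)t_x$. Therefore

$$E\big[|Z|\,\big|\,\tilde\pi\big]\le\sum_xHd_{\pi,\nu}(x)\,t_x\sum_{s\ne x}t_s\,m_x(s).$$

Now average over $\tilde\pi$. For $s\ne x$, the variable $t_s$ is independent of $t_xm_x(s)$ and has mean at most $\alpha$. Thus $E|Z|\le\sum_xHd_{\pi,\nu}(x)\cdot\alpha\cdot2H\,E[t_x]\le2H^2\alpha^2$. $\square$

*Proof of theorem 4.2.* Every step of the algorithm is admissible. Each lowers $\theta$ by at least $\beta/(8H^2)$, so the number of steps $K$ is finite, and it is not random. Since $\lambda_x$ is nondecreasing in $x$, a step from $\theta$ to $\theta-r$ satisfies

$$\beta=\frac{8r}{\lambda_\theta^2}\le8\int_{\theta-r}^\theta\frac{dx}{\lambda_x^2}.$$

The intervals of the first $K-1$ steps lie in $[\rho,1]$ and do not overlap. The integral over $[\rho,1]$ equals $1/\rho-1$ if $\rho\ge1-\gamma$, and is at most $2H-1$ otherwise. Hence

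$$K\beta\le\beta+8\Big(\frac2\lambda-1\Big)\le\frac{16}\lambda,$$

which gives $K\le832H/(\lambda\varepsilon)$.

By (2.2), initialization costs at most $H\beta$, and returning $f$ in step (3) costs at most $2H\beta$. Let $B_\nu=\|\nu/\mu\|_\infty\ge1$. Applying lemma 5.3 to each step, conditionally on the past, we get

$$\eta_\nu(\sigma)-E[\eta_\nu(\pi)]\le K\beta\,(HB_\nu\varepsilon+12H^2\beta)+3H\beta\le\frac{16H}\lambda\,(B_\nu\varepsilon+13H\beta).$$

The result follows since $13H\beta=\varepsilon/4$. $\square$

*Proof of theorem 4.3.* Let $\beta=\varepsilon/(52H)$, $\theta=\max\{\rho,2\beta\}$ and $K=\lceil208/\varepsilon^2\rceil$. From arbitrary $f$ and $\sigma$, take $K$ steps with $r=0$, all of which are admissible. Let $\pi_0,\dots,\pi_K$ be the resulting policies. Sum lemma 5.3 with $\nu=\mu$, and use $0\le\eta_\mu\le1$ and $\lambda_\theta\ge\lambda$, to obtain

$$\frac1K\sum_{k<K}E[\mathrm{OPT}(\mathbb A_{\pi_k,\mu})]\le\frac8{\lambda^2}\Big(\varepsilon+12H\beta+\frac1{KH\beta}\Big)\le\frac{12\varepsilon}{\lambda^2}.$$

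Choose $k<K$ uniformly. If $\theta=\rho$, return $\pi_k$.

Otherwise, return its preferred actions $f_k$, which are within total variation $2\beta$ of $\pi_k$ at every state. By (2.2), values and state-action values change by at most $2H\beta$, so $M_{f_k}\le M_{\pi_k}+4H\beta$. Applying (2.2) with $M_{\pi_k}$ as the reward function shows that replacing $d_{\pi_k,\mu}$ by $d_{f_k,\mu}$ adds at most $2H\beta$ more. The total increase is at most $6H\beta\le\varepsilon/\lambda^2$. $\square$

It remains to verify the examples of section 3.

*Proof of proposition 3.1.* Let the chooser use the contrarian rule of section 6 on state-independent policies, and be exactly greedy on all others. By symmetry, it suffices to check a policy that plays action $0$ with probability $q\le\frac12$ everywhere and receives the answer $0$.

Let $W=1-V_\pi$, which is the mean of $\gamma$ raised to the time of death. On any sequence of actions, death comes no later from $(1,j)$ than from $(1,1)$, so $W(1,j)\ge W(1,1)$. From $(0,j)$, either the next $L+1-j$ actions are all $0$, or the agent passes through $(1,1)$. Hence $W(0,j)\le2^{-(L+1-j)}+W(1,1)$.

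Action $0$ therefore falls short of greedy by at most

$$\big(W(0,1)-W(1,i+1)\big)_+\le2^{-L}\ \text{ at }(1,i),\qquad\big(W(0,i+1)-W(1,1)\big)_+\le2^{i-L}\ \text{ at }(0,i).$$

Also $d_{\pi,\mu}(0,i)=(\gamma q)^{i-1}d_{\pi,\mu}(0,1)\le2^{1-i}$. The total error is at most $(2L+1)2^{-L}\le4H2^{-H}$.

By induction, every policy formed by a voting method is state-independent. A deterministic one repeats a single action and is dead by time $L+1=H$. Its loss is at least $\gamma^H\ge\frac14$. $\square$

*Proof of proposition 3.2.* Under $\sigma$, the walk moves up with probability $1/4$ and, away from site $0$, down with probability $3/10$. Extended to all nonnegative integers, it has the invariant measure $(5/6)^i$, which dominates the point mass at $0$. So the time of death $\tau$, starting from $D$ or from $\mu$, satisfies $\Pr(\tau=t)\le(5/6)^L$ for every finite $t$.

The loss of $\sigma$ is therefore $E[\gamma^\tau]\le H(5/6)^L$. Since $M_\sigma\le1-V_\sigma$,

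$$\mathrm{OPT}(\mathbb A_{\sigma,\mu})\le(1-\gamma)\sum_{j\ge0}\gamma^jE\big[\gamma^{(\tau-j)_+}\big]=\sum_{t\ge0}\Pr(\tau=t)\big(1+(1-\gamma)t\big)\gamma^t\le2H(5/6)^L.$$

Now condition on the algorithm's randomness and observations. In at least half of the copies, no state was inspected. In such a copy, the returned policy enters the chain with probability $\frac12$, and independently crawls or wanders at each site with probability $\frac12$.

Given these choices, let $T_i$ be the expected time to go from site $i$ to site $i+1$, with $T_{-1}=0$. Then $T_i=10$ if the policy crawls at $i$, and $T_i=\frac52+\frac32T_{i-1}$ if it wanders. The choice at $i$ is independent of $T_{i-1}$, so

$$E[T_i]=\tfrac{25}4+\tfrac34E[T_{i-1}],$$

and $E[T_i]\le25$ by induction. Given entry, the expected time of death is at most $25L+1=H$. By Jensen's inequality, the expected loss given entry is at least $\gamma^H\ge\frac14$. The overall expected loss is at least $\frac12\cdot\frac12\cdot\frac14=\frac1{16}$. $\square$
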